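# On Q-learning Convergence for Undiscounted Non-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is usually run on states that summarize the past imperfectly. Majeed and Hutter [2018] proved that it still converges in a history-based environment if the optimal Q-values are a function of the state and rewards are discounted. Episodic tasks are often undiscounted, and then the update operators need not be contractions in any norm, even when episodes last two steps. We prove convergence without discounting. The environment may be non-stationary and non-ergodic, have infinitely many hidden states, and admit policies that never terminate. To learn the optimal state values, only these values and one optimal action have to be functions of the state. Three conditions, on termination, exploration and learning rates, take the place of discounting, and none of them can be dropped. With harmonic learning rates, the error after $n$ visits to a state-action pair is almost surely $O(n^{-1/p})$, where $p$ is independent of the number of states. For episodes of length $L$, the best such $p$ is a tower of exponentials of height $(1+o(1))L$. We also bound the long-run error under approximate aggregation.

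## 1 Introduction

Q-learning [Watkins and Dayan, 1992] has two classical convergence theorems for finite Markov decision processes (MDPs). One covers discounted problems. The other covers undiscounted problems that end in a terminal state, known as stochastic shortest path problems [Tsitsiklis, 1994; Yu and Bertsekas, 2013]. Both assume that the agent sees a Markov state, which it seldom does.

Majeed and Hutter [2018, Theorem 7] removed the Markov assumption from the first theorem. They allow the dynamics to depend on the whole history, and ask that histories with the same state have the same optimal Q-values. They call such a process a Q-value uniform decision process (QDP). Their proof observes that every history defines a $\gamma$-contraction, and that all these contractions share a fixed point.

This argument has no counterpart at $\gamma=1$. An action can lead from a state back to the same state while making progress that the agent cannot see. The update then copies an estimate onto itself. Updates that correct the error occur at other histories and possibly at other states. The environment can keep changing which states these are and how often they are visited, so there need not be a limiting MDP to analyze either.

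We show that Q-learning converges nevertheless. Our contributions are the following.

- **Convergence.** Theorem 7 contains the theorem of Majeed and Hutter and extends it to undiscounted problems. It also drops ergodicity and weakens the uniformity condition.
- **Necessity.** The undiscounted case uses three assumptions. Convergence can fail if any one is removed (Theorem 8).
- **Rate.** For the usual count-based learning rates, the error decays as a power of the visit count. The exponent depends neither on the number of states nor on their visit frequencies. Its reciprocal is a tower in the episode length, and this is unavoidable (Theorem 9).
- **Approximate aggregation.** Majeed and Hutter close by asking about inexact aggregation. We show that, even without discounting, the long-run error is at most proportional to the aggregation error (Theorem 10).

Section 2 fixes notation and Section 3 defines the class of processes. Section 4 states the results, and Section 5 compares them with earlier work. Section 6 proves the positive results. Section 7 proves the negative ones by analyzing example domains, and Section 8 concludes.

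## 2 Setup

At time $t=0,1,\dots$ the agent picks an action $a_t$ from a finite set $\mathcal A$. It receives an observation $o_{t+1}$ and a reward $r_{t+1}$, both from countable sets. Rewards are bounded. The history grows as $h_{t+1}:=h_ta_to_{t+1}r_{t+1}$, and $\mathcal H^*$ is the set of finite histories.

**Definition 1 (History-based decision process)** *A history-based decision process consists of a kernel $P(o'r'|ha)$ and a discount function $\gamma:\mathcal H^*\to[0,1]$. The agent observes $\gamma_t:=\gamma(h_t)$.*

Variable discounts of this kind follow White [2017]. A constant $\gamma<1$ gives the setting of Majeed and Hutter. In an undiscounted episodic task, $\gamma_{t+1}=0$ if step $t$ ends an episode, and $\gamma_{t+1}=1$ otherwise. The history is not erased between episodes, so each episode may depend on all earlier ones.

Throughout, $Q^*$ is a bounded solution of the optimality equation
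$$Q^*(h,a)=\mathbb E\big[r'+\gamma(h')V^*(h')\,\big|\,h,a\big],\qquad V^*(h):=\max_aQ^*(h,a),\tag{1}$$
where $h':=hao'r'$. Section 4 verifies that $V^*$ is the optimal expected return under our assumptions.

A surjective map $\phi:\mathcal H^*\to\mathcal S$ onto a finite set gives the state $s_t:=\phi(h_t)$. Write $i_t:=(s_t,a_t)$. A *table* is a real function on $\mathcal S\times\mathcal A$. Given learning rates $\alpha_t\in[0,1]$, we say that tables $y_t$ are *driven by* targets $Y_t$ if
$$y_{t+1}(i_t)=(1-\alpha_t)y_t(i_t)+\alpha_tY_t,\qquad y_{t+1}(i)=y_t(i)\quad(i\ne i_t).\tag{2}$$

**Definition 2 (Q-learning)** *Starting from a fixed table $q_0$, the tables $q_t$ are driven by $r_{t+1}+\gamma_{t+1}v_t(s_{t+1})$, where $v_t(s):=\max_aq_t(s,a)$.*

Let $\mathcal F_t$ contain everything that precedes the choice of $a_t$. Let $\mathcal F_t^+\subseteq\mathcal F_{t+1}$ also contain $a_t$ and $\alpha_t$. Given $\mathcal F_t^+$, the next observation and reward have law $P(\cdot|h_ta_t)$.

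A state is *recurrent* on a run if it is visited infinitely often. We impose the usual learning rate conditions only at such states. Almost surely,
$$\sum_t\alpha_t^2<\infty,\qquad\sum_{t:\,i_t=(s,a)}\alpha_t=\infty\quad\text{for all recurrent $s$ and all $a$}.\tag{3}$$

We write $[\![\cdot]\!]$ for an indicator. Put $\operatorname{tow}(0):=1$, $\operatorname{tow}(k+1):=2^{\operatorname{tow}(k)}$ and $\log^*x:=\min\{k:\operatorname{tow}(k)\ge x\}$.

## 3 Value-Uniform Decision Process (VDP)

A process is a QDP if $Q^*(h,a)=q^*(\phi(h),a)$ for some table $q^*$. We use a weaker condition, which Hutter [2016] studied for state aggregation.

**Definition 3 (Value-uniformity)** *The process is a VDP if there are $v^*:\mathcal S\to\mathbb R$ and $\pi^*:\mathcal S\to\mathcal A$ such that $V^*(h)=Q^*(h,\pi^*(s))=v^*(s)$ whenever $\phi(h)=s$. The gap of a pair is*
$$g(s,a):=\inf_{h:\,\phi(h)=s}\big(V^*(h)-Q^*(h,a)\big)\ge0.$$
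*We call $a$ a top action at $s$ if $g(s,a)=0$.*

Every QDP is a VDP, and its top actions are its optimal actions. In a general VDP, actions other than $\pi^*$ may have history-dependent values. We therefore compare $q_t$ with the tables $\bar q_t$ driven by $Q^*(h_t,a_t)$. They start from $\bar q_0(s,a):=Q^*(h^s,a)$, where $h^s$ is any fixed history with state $s$. Each $\bar q_t(s,a)$ is an average of values $Q^*(h,a)$ with $\phi(h)=s$. Hence $\bar q_t=q^*$ in a QDP, and in a VDP
$$\bar q_t(s,\pi^*(s))=v^*(s),\qquad\bar q_t(s,a)\le v^*(s)-g(s,a).\tag{4}$$

Our examples are *corridor processes*. At the start of an episode the environment selects a finite word over $\mathcal S$. The agent begins at the first letter, and its state is the current letter.

- The action *go* moves to the next letter with reward 0. At the last letter it pays 1 and ends the episode.
- The action *quit* pays 0 and ends the episode.

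There is no discounting within an episode. However the words are selected, this is a QDP with $q^*(\cdot,\mathrm{go})=1$ and $q^*(\cdot,\mathrm{quit})=0$. If quitting instead pays a history-dependent amount in $[0,1/2]$, it remains a VDP but need not be a QDP.

The word $(0,0)$ already defeats the contraction argument. At its first position, the expected update fixes every table with $q(0,\mathrm{go})\ge q(0,\mathrm{quit})=0$.

## 4 Main Result

The following three assumptions replace discounting.

**Assumption 4 (Properness)** *There are an integer $L\ge1$ and $\delta\in(0,1/2]$ with the following property. From every history, under every policy that uses only top actions, with probability at least $\delta$ one of the next $L$ discount factors is at most $1-\delta$.*

This holds if episode lengths are bounded, or if their expected remaining lengths are uniformly bounded. Policies that use other actions may run forever, as in shortest path problems.

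Under this assumption, $V^*$ is the optimal return of a VDP. To see this, start any policy at $h_0:=h$ and put $\Gamma_k:=\gamma_1\cdots\gamma_k$. By (1),
$$\mathbb E\sum_{k<n}\Gamma_kr_{k+1}=V^*(h)-\mathbb E\sum_{k<n}\Gamma_k\big(V^*(h_k)-Q^*(h_k,a_k)\big)-\mathbb E\,\Gamma_nV^*(h_n).$$
If the middle term diverges, the return is $-\infty$. Otherwise, on the event $\inf_k\Gamma_k>0$, there are almost surely only finitely many non-top actions and finitely many discounts at most $1-\delta$. By Assumption 4 this event is null, so the last term tends to zero. The return is thus at most $V^*(h)$, with equality for $\pi^*$.

**Assumption 5 (Soft exploration)** *There is $\varepsilon>0$ such that $\mathbb P(a_t=a|\mathcal F_t)\ge\varepsilon$ for all $t$ and $a$.*

The behavior policy may otherwise depend on the history and on $q_t$ in any way. Greedy behavior mixed with a fixed amount of uniform exploration is one example.

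**Assumption 6 (Regular learning rates)** *There are a constant $C\ge0$, deterministic numbers $\beta_t\in(0,1]$ with $\beta_t/2\le\beta_{t+1}\le\beta_t$, and tables $w_t\ge1$ such that*
$$\alpha_t=\frac{\beta_t}{w_{t+1}(i_t)},\qquad w_{t+1}(i)\le w_t(i)+C\beta_t[\![i=i_t]\!].$$
*The table $w_0$ is deterministic and $w_{t+1}$ is $\mathcal F_t^+$-measurable.*

Both standard kinds of schedule are regular.

- *Count-based rates* $\min\{1,c(n+n_0)^{-\omega}\}$ at the $n$-th visit to a pair, with $1/2<\omega\le1$, have $\beta_t=1$. Their parameters may differ between pairs. Under Assumption 5 they satisfy (3) in every environment. We call the rate $1/(n+1)$ *harmonic*. It has $C=1$.
- *Time-based rates*, such as $\alpha_t=(t+1)^{-\omega}$, have $w_t=1$ and $C=0$.

**Theorem 7 (Q-learning convergence in VDP)** *Consider a VDP and learning rates that satisfy (3). Suppose that either*

*(a) $\sup_h\gamma(h)<1$, or*

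*(b) Assumptions 4, 5 and 6 hold.*

*Then almost surely, for every recurrent state $s$ and every action $a$,*
$$q_t(s,a)-\bar q_t(s,a)\to0,\qquad v_t(s)\to v^*(s),$$
*and all greedy actions at $s$ are eventually top actions. In particular, $q_t(s,a)\to q^*(s,a)$ in a QDP.*

*In case (b) there is $p_0=p_0(L,\delta,\varepsilon,C)$ such that almost surely, for every pair $i$,*
$$\sup_t\;w_t(i)^{1/p_0}\,|q_t(i)-\bar q_t(i)|<\infty.\tag{5}$$
*For fixed $\delta,\varepsilon,C$, we have $p_0\le\operatorname{tow}(L+\log^*L+O(1))$.*

Case (a) contains the theorem of Majeed and Hutter and follows by standard methods. Case (b) is the main contribution. With harmonic rates, (5) bounds the error after $n$ visits by $O(n^{-1/p_0})$, however rarely the other pairs have been visited. The implied constant is random and depends on the process, but the exponent depends only on $L,\delta,\varepsilon$.

The next two results show that the assumptions and the tower are both needed.

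**Theorem 8 (No assumption can be dropped)** *For each of Assumptions 4, 5 and 6 there are an undiscounted QDP and an agent with the following properties. The other two assumptions and (3) hold, every episode ends, and every state is recurrent. Yet almost surely $q_t\not\to q^*$.*

**Theorem 9 (The exponent is a tower)** *For every $L\ge5$ there is an undiscounted QDP with two actions, finitely many hidden states and episodes of at most $L$ steps, for which the following holds. With uniformly random actions, harmonic rates and $q_0=0$, some pair is visited infinitely often, and its error after $n$ visits is almost surely $\Omega(n^{-1/\operatorname{tow}(L-4)})$.*

So for $\delta=\varepsilon=1/2$ and $C=1$, the best exponent $p_0$ in (5) lies between $\operatorname{tow}(L-4)$ and $\operatorname{tow}(L+\log^*L+O(1))$.

Under approximate aggregation the iterates need not converge. For example, with one state, one action, $\gamma=0$ and harmonic rates, they are running means of a reward sequence, and these can oscillate forever. The long-run error is still controlled.

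**Theorem 10 (Approximate aggregation)** *Suppose that $|Q^*(h,a)-Q^*(\dot h,a)|\le\eta$ for all $a$ whenever $\phi(h)=\phi(\dot h)$. Let the condition of Assumption 4 hold for all policies. Assume (3), Assumption 5, and Assumption 6 with $\beta_t=1$. Then almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\max_a|q_t(s_t,a)-Q^*(h_t,a)|\le(2p_0+1)\,\eta.$$

## 5 Related Work

Li *et al.* [2006] showed that discounted Q-learning converges on $Q^*$-uniform abstractions of finite MDPs, and Majeed and Hutter [2018] extended this to history-based environments. Chandak *et al.* [2024] and Kara and Yüksel [2024] replace uniformity by ergodicity conditions. The iterates then converge to the Q-values of an averaged MDP. Kara [2026] treats function approximation along these lines. The theorem of Kara and Yüksel uses discounting and requires the empirical rewards and transition frequencies to converge. Theorem 7(b) needs neither, but it assumes value-uniformity.

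Without discounting, Tsitsiklis [1994] and Yu and Bertsekas [2013] prove convergence in finite MDPs where a terminating policy exists and every non-terminating stationary policy has value $-\infty$ at some state. In such an MDP all policies greedy for $Q^*$ terminate [Bertsekas and Tsitsiklis, 1991], and Assumption 4 is modeled on this property. These results need neither Assumption 5 nor Assumption 6. Theorem 8 shows that this freedom is lost in QDPs.

The closest undiscounted non-Markov result we know is that of Eberhard *et al.* [2026]. Their Committed Q-learning finds an optimal reactive policy under *rewire-robustness*, a condition weaker than $Q^*$-uniformity. They assume a finite stationary hidden MDP, termination of all reactive policies, a fixed behavior policy and time-based rates. The data then form a finite Markov chain. We do not cover all rewire-robust environments, but we make none of these four assumptions and leave the algorithm unchanged.

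For discounted problems, error bounds under approximate aggregation are classical [Tsitsiklis and Van Roy, 1996]. Dong *et al.* [2022] bound the regret of an optimistic variant of Q-learning with growing discount factors in history-based environments. Szepesvári [1997] obtained rates for harmonic learning rates whose exponent degrades with $1-\gamma$. We know of no earlier tower-type bound for Q-learning.

Several ingredients of our proof have precedents. Subtracting an averaged noise process goes back to Tsitsiklis [1994], and Kara and Yüksel [2024] center the noise at the limiting values, as we do. The use of $\ell^p$ norms as Lyapunov functions for sup-norm problems appears in [Borkar and Soumyanatha, 1997; Chen *et al.*, 2020]. Jin *et al.* [2018] sum errors along the trajectory. Balanced flows replace contraction in time-varying consensus [Hendrickx and Tsitsiklis, 2013]. The new step is Proposition 11, which obtains a decrease of the Lyapunov function from the possibility of termination alone.

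## 6 Convergence Proof

We measure the error by a weighted sum of $p$-th powers. An update can raise this sum by about the $p$-th power of the error at the next state. With probability bounded below, however, the agent follows the largest errors until the episode ends. Along such a path the error falls to zero within $L+1$ steps. For very large $p$, the resulting decrease outweighs all the increases.

We use two standard facts.

- **(RS)** [Robbins and Siegmund, 1971]. Suppose that nonnegative adapted sequences satisfy $\mathbb E[U_{t+1}|\mathcal G_t]\le U_t-A_t+B_t$, and that $\sum_tB_t<\infty$ almost surely. Then almost surely $U_t$ converges and $\sum_tA_t<\infty$.
- **(BC)** The conditional Borel–Cantelli lemma [Freedman, 1973]. If the $A_t\ge0$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, then almost surely $\sum_tA_t$ and $\sum_t\mathbb E[A_t|\mathcal F_t]$ are both finite or both infinite.

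For case (b), define
$$\rho:=\delta\varepsilon^{L+1},\qquad\Lambda:=(L+1)4^{L+1},\qquad K:=2\Lambda(C+25)/\rho,$$
$$c_0:=1,\qquad c_{j+1}:=12c_je^{4Kc_j},\qquad p_0:=\delta^{-1}\ln(Kc_{L+1}).$$
Every $p\ge p_0$ satisfies
$$p\ge4Kc_L\ge2C+4,\qquad Kc_{L+1}\le e^{\delta p}\le(1-\delta)^{-p}.\tag{6}$$
The numbers $k_j:=8Kc_j/\delta\ge16$ obey $k_{j+1}\le12k_je^{k_j/4}\le2^{k_j}$. Therefore $p_0\le k_L\le\operatorname{tow}(L+\log^*k_0)$. For fixed $\delta,\varepsilon,C$ we have $k_0=e^{O(L)}$, which gives the bound on $p_0$ in Theorem 7.

**Proof of Theorem 7.** The noise
$$\chi_t:=r_{t+1}+\gamma_{t+1}V^*(h_{t+1})-Q^*(h_t,a_t)$$
is bounded by a constant $B$, and $\mathbb E[\chi_t|\mathcal F_t^+]=0$ by (1). Let $z_t$ be driven by $\chi_t$ from $z_0=0$, so that $|z_t|\le B$. Put
$$d_t:=q_t-\bar q_t-z_t,\qquad Z_t:=\max_a|z_t(s_{t+1},a)|.$$
Subtracting the three recursions shows that
$$d_t\text{ is driven by }\gamma_{t+1}\big(v_t(s_{t+1})-V^*(h_{t+1})\big).\tag{7}$$
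By (4), using all actions for the upper bound and $\pi^*$ for the lower bound,
$$|v_t(s_{t+1})-V^*(h_{t+1})|\le\max_a\big(|d_t(s_{t+1},a)|-g(s_{t+1},a)\big)^++Z_t.\tag{8}$$
It suffices to prove convergence to zero, and in case (b) the rate, for $z_t$ and $d_t$. The claims about $v_t$ and greedy actions then follow from (4).

**Noise vanishes.** At a visit to $i$,
$$\mathbb E[z_{t+1}(i)^2|\mathcal F_t^+]\le(1-\alpha_t)z_t(i)^2+B^2\alpha_t^2.$$
By (RS) and (3), $z_t(s,a)\to0$ at recurrent states. Eventually only such states are visited, so $Z_t\to0$.

In case (b) we need more. Let $p:=p_0\ge4$ and $z:=z_t(i_t)$. The increment $\alpha_t(\chi_t-z)$ has conditional mean $-\alpha_tz$ and size at most $2B\alpha_t$. Taylor's formula and then Young's inequality give constants $B',B''$ such that
$$\begin{aligned}\mathbb E\big[|z_{t+1}(i_t)|^p\,\big|\,\mathcal F_t^+\big]&\le(1-p\alpha_t)|z|^p+B'\big(\alpha_t^2|z|^{p-2}+\alpha_t^p\big)\\&\le(1-p\alpha_t/2)|z|^p+B''\alpha_t^3.\end{aligned}$$
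Multiply by $w_{t+1}(i_t)=\beta_t/\alpha_t$ and put $U_t:=\sum_iw_t(i)|z_t(i)|^p$. Assumption 6 and $p/2\ge C+1$ yield
$$\mathbb E[U_{t+1}|\mathcal F_t^+]\le U_t-\beta_t|z_t(i_t)|^p+B''\alpha_t^2.$$
By (RS), $U_t$ is bounded and $\sum_t\beta_t|z_t(i_t)|^p<\infty$. By (BC) and Assumption 5, also $\sum_t\beta_t\max_a|z_t(s_t,a)|^p<\infty$. Only the entry $i_t$ changes at time $t$, so $Z_t^p\le|z_t(i_t)|^p+\max_a|z_{t+1}(s_{t+1},a)|^p$. Since $\beta_t\le2\beta_{t+1}$, almost surely
$$\sup_tU_t<\infty,\qquad\sum_t\beta_tZ_t^p<\infty.\tag{9}$$

**Discounted case.** Let $\bar\gamma:=\sup_h\gamma(h)<1$. By (7), (8) and induction, $\|d_t\|_\infty\le\max\{\|d_0\|_\infty,B/(1-\bar\gamma)\}$. Let $\ell$ be the largest value of $\limsup_t|d_t(s,a)|$ over recurrent $s$ and all $a$. The absolute values of the targets in (7) have limit superior at most $\bar\gamma\ell$. By (3), $\ell\le\bar\gamma\ell$, so $\ell=0$. This proves case (a).

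**Gaps act as discounts.** We turn to case (b). Put $\kappa(s,a):=1$ for top actions and $\kappa(s,a):=1/2$ otherwise. There are finitely many pairs, so some $\lambda>0$ satisfies $e^{-\lambda g}\le\kappa$ at all of them. The function $\psi(y):=e^{\lambda y}-1$ is increasing and convex, with $\psi(0)=0$. For $y,y'\ge0$ it satisfies
$$\psi(y+y')=e^{\lambda y'}\psi(y)+\psi(y'),\qquad\psi\big((y-y')^+\big)\le e^{-\lambda y'}\psi(y).$$
Let $x_t:=\psi(|d_t|)$. Then (7) and (8) give
$$x_{t+1}(i_t)\le(1-\alpha_t)x_t(i_t)+\alpha_t\Big(e^{\lambda Z_t}\gamma_{t+1}\max_a(\kappa x_t)(s_{t+1},a)+\psi(Z_t)\Big),\tag{10}$$
where $\kappa x_t$ is the entrywise product. The next proposition controls recursions of this form.

**Proposition 11 (Stability without contraction)** *Let the table $\kappa$ take values in $\{1/2,1\}$, with $\max_a\kappa(s,a)=1$ for all $s$. Suppose that Assumption 4 holds for the policies that use only pairs with $\kappa=1$, and that Assumptions 5 and 6 hold. Let $p\ge p_0$, and let $w_t\ge4p\beta_t$ for all $t$. Let adapted tables $u_t\ge0$ be driven by $\mathcal F_{t+1}$-measurable targets*
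$$0\le Y_t\le2^{1/p}\gamma_{t+1}\max_a(\kappa u_t)(s_{t+1},a)+\xi_t.\tag{11}$$
*Here $u_0$, $w_0$ and each $\xi_t\ge0$ may be random but are bounded. Put*
$$W_t:=\sum_iw_t(i)u_t(i)^p,\qquad\mu_t:=\max_au_t(s_t,a)^p,\qquad M_t:=\sum_{k\le t}\beta_k\mu_k.$$
*Then there is $c=c(p,L,\delta,\varepsilon,C)$ such that every bounded stopping time $\tau$ satisfies*
$$\mathbb E[W_\tau+M_\tau]\le c\,\mathbb E\Big[W_0+\sum_{t<\tau}\beta_t\xi_t^p\Big].$$

**Proof.** Let $b_t$ maximize $(\kappa u_t)(s_t,\cdot)$, with ties broken in a fixed order. Write
$$X_t:=u_t(i_t),\quad D_t:=\tfrac p2X_t^{p-1}(X_t-Y_t)^+,\quad\zeta_t:=((p+1)\xi_t)^p,\quad\Xi_\tau:=\sum_{t<\tau}\beta_t\zeta_t.$$

*Step 1: one update.* The lower bound on the weights gives $\alpha_t\le1/(2p)$, so $(1-\alpha_t)^p\ge1/2$. Hence, entrywise,
$$u_t^p\le2u_{t+1}^p.\tag{12}$$
For $y,\xi\ge0$ we have $y+\xi\le\max\{(1+1/p)y,(p+1)\xi\}$, and $(1+1/p)^p\le3$. With (11) and (12), this gives
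$$Y_t^p\le12\big(\gamma_{t+1}(\kappa u_{t+1})(s_{t+1},b_{t+1})\big)^p+\zeta_t\le12\mu_{t+1}+\zeta_t.\tag{13}$$
We also claim that
$$u_{t+1}(i_t)^p\le X_t^p+\alpha_t(Y_t^p-D_t),\tag{14}$$
$$X_t^p\le D_t/r+e^{4r}Y_t^p\qquad(0<r\le p/4).\tag{15}$$
If $Y_t\ge X_t$, then $D_t=0$, (14) follows from convexity, and (15) is trivial. Otherwise put $y:=1-Y_t/X_t\in(0,1]$, so that $D_t=pyX_t^p/2$. We use $e^{-x}\le1-x/2$ on $[0,1]$. It gives $(1-\alpha_ty)^p\le1-p\alpha_ty/2$, which proves (14). If $X_t^p>e^{4r}Y_t^p$, it gives $y\ge1-e^{-4r/p}\ge2r/p$, so $D_t\ge rX_t^p$. This proves (15).

*Step 2: summing the updates.* By (14) and Assumption 6,
$$W_{t+1}-W_t\le\beta_t(Y_t^p-D_t+C\mu_t).$$
Sum over $t<\tau$, and use (13) and $\beta_t\le2\beta_{t+1}$:
$$R_\tau:=W_\tau+\sum_{t<\tau}\beta_tD_t\le W_0+(C+24)M_\tau+\Xi_\tau.\tag{16}$$

*Step 3: following the largest error.* Call step $k$ a *leak* if $\kappa(s_k,b_k)=1/2$ or $\gamma_{k+1}\le1-\delta$. Let $G_{k,n}$ be the event that some $k'\in\{k,\dots,k+n-1\}$ is a leak and $a_l=b_l$ for all $k\le l\le k'$. Define $f_0:=0$ and
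$$f_n(h):=\min_{a:\,\kappa(\phi(h),a)=1}\mathbb E\Big[[\![\gamma(h')\le1-\delta]\!]+[\![\gamma(h')>1-\delta]\!]f_{n-1}(h')\,\Big|\,h,a\Big].$$
The minimizers form a policy to which Assumption 4 applies, so $f_L\ge\delta$.

We show by induction on $n$ that $\mathbb P(G_{k,n}|\mathcal F_k)\ge\varepsilon^nf_n(h_k)$. The case $n=0$ is trivial. For $n\ge1$, the action $b_k$ is played with probability at least $\varepsilon$. If $\kappa(s_k,b_k)=1/2$, this already implies $G_{k,n}$. Otherwise $b_k$ is allowed in the minimum above, and the induction hypothesis at time $k+1$ gives the bound.

Let $E_t\in\mathcal F_{t+L+1}$ be the event that $a_t$ maximizes $u_t(s_t,\cdot)$ and $G_{t+1,L}$ occurs. Then
$$\mathbb P(E_t|\mathcal F_t)\ge\rho.\tag{17}$$

*Step 4: descent on $E_t$.* On $E_t$ we have $X_t^p=\mu_t$. Take a leak $k'$ that witnesses $G_{t+1,L}$. Put $J:=k'-t-1$ if $\kappa(s_{k'},b_{k'})=1/2$, and $J:=k'-t$ otherwise. Then $0\le J\le L$. Since $1/2\le1-\delta$, (13) gives
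$$Y_{t+j}^p\le12X_{t+j+1}^p+\zeta_{t+j}\quad(0\le j<J),\qquad Y_{t+J}^p\le12(1-\delta)^p\mu_{t+J+1}+\zeta_{t+J}.$$
By (6), we may apply (15) at time $t+j$ with $r=Kc_j$. Multiplying by $c_j$,
$$c_jX_{t+j}^p\le\frac{D_{t+j}}K+\frac{c_{j+1}}{12}Y_{t+j}^p.$$
These inequalities telescope over $j=0,\dots,J$. Since $c_{L+1}(1-\delta)^p\le1/K$ by (6), we obtain
$$\mu_t[\![E_t]\!]\le\sum_{k=t}^{t+L}\Big(\frac{D_k+\mu_{k+1}}K+c_{L+1}\zeta_k\Big).\tag{18}$$

*Step 5: closing the estimate.* Put $M'_\tau:=\sum_{t\le\tau}\beta_t\mu_t[\![E_t]\!]$. For the terms with $t+L<\tau$ we use (18). Each $k$ occurs for at most $L+1$ values of $t$, and $\beta_t\le2^{L+1}\beta_{k+1}\le2^{L+1}\beta_k$. At most $L+1$ other terms remain. By (12) and $w_\tau\ge K\beta_\tau$, each of them is at most
$$\beta_t\mu_t\le4^L\beta_\tau\max_iu_\tau(i)^p\le4^LW_\tau/K.$$
Adding both parts, and then using (16) and the definition of $K$,
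$$M'_\tau\le\frac\Lambda K(R_\tau+M_\tau)+\Lambda c_{L+1}\Xi_\tau\le\frac\rho2M_\tau+W_0+2\Lambda c_{L+1}\Xi_\tau.\tag{19}$$
All these variables are bounded, because $\tau$ is. Since $\{t\le\tau\}\in\mathcal F_t$, (17) gives $\mathbb EM'_\tau\ge\rho\,\mathbb EM_\tau$. Hence
$$\mathbb EM_\tau\le\frac2\rho\,\mathbb E\big[W_0+2\Lambda c_{L+1}\Xi_\tau\big].$$
The bound on $\mathbb EW_\tau$ now follows from (16). ■

**Undiscounted case.** We finish the proof of Theorem 7(b), with $p:=p_0$. For integers $t_0,n$, let $\Omega_{t_0,n}$ be the event that
$$\alpha_t\le\frac1{4p}\ \text{ and }\ e^{\lambda Z_t}\le2^{1/p}\ \text{ for all }t\ge t_0,\qquad\sum_t\beta_t\psi(Z_t)^p\le n.$$
The union of these events has probability one. This follows from $\alpha_t\to0$, $Z_t\to0$ and (9), since $\psi$ is Lipschitz on $[0,B]$.

Fix $t_0$ and $n$. On the whole probability space, define
$$\tilde w_t:=\max\{w_t,4p\beta_t\},\qquad\tilde\alpha_t:=\frac{\beta_t}{\tilde w_{t+1}(i_t)},\qquad\xi_t:=\psi(Z_t)\,[\![\textstyle\sum_{k\le t}\beta_k\psi(Z_k)^p\le n]\!].$$
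These weights and rates satisfy Assumption 6, and $\sum_t\beta_t\xi_t^p\le n$. Let $u_t$ start from $u_{t_0}:=x_{t_0}$ and use the rates $\tilde\alpha_t$, with $Y_t$ equal to the upper bound in (11). These tables are auxiliary and do not affect the run. On $\Omega_{t_0,n}$ we have $\tilde\alpha_t=\alpha_t$ for $t\ge t_0$, so (10) and induction give $\lambda|d_t|\le x_t\le u_t$.

The tables $u_{t_0}$ and $\tilde w_{t_0}$ are bounded, so Proposition 11 applies from time $t_0$. It bounds $\mathbb E[W_\tau+M_\tau]$ uniformly over bounded stopping times. Deterministic times show that $\sum_t\beta_t\mu_t<\infty$ almost surely. Stopping when $W_t$ first exceeds a given level, and applying Markov's inequality, shows that $\sup_tW_t<\infty$ almost surely. With (9), the latter proves (5) on $\Omega_{t_0,n}$.

Finally, (13) and $\tilde\alpha_t\le\beta_t$ give $\sum_t\tilde\alpha_tY_t^p<\infty$. By convexity,
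$$u_{t+1}(i_t)^p\le(1-\tilde\alpha_t)u_t(i_t)^p+\tilde\alpha_tY_t^p.$$
On $\Omega_{t_0,n}$, at a recurrent state, (3) therefore bounds $\limsup_tu_t(s,a)^p$ by every tail of this convergent series. So $u_t(s,a)\to0$ and $d_t(s,a)\to0$. Taking the union over $t_0$ and $n$ completes the proof. ■

**Proof of Theorem 10.** Let $p:=p_0$ and $\kappa:=1$. Equation (7) and the noise estimates did not use value-uniformity. We have $|\bar q_t(\phi(h),a)-Q^*(h,a)|\le\eta$ for all $h$ and $a$. So the target in (7) has absolute value at most
$$\gamma_{t+1}\max_a|d_t(s_{t+1},a)|+Z_t+\eta.$$

We localize as above, now with weights $\max\{w_t,8p\}$. The relevant event is that $\alpha_t\le1/(8p)$ for $t\ge t_0$ and $\sum_tZ_t^p\le n$. On this event, induction gives $|d_t|\le\hat u_t+\eta u_t$ for $t\ge t_0$, where:

- $\hat u_t$ starts at $|d_{t_0}|$ and is driven by $\gamma_{t+1}\max_a\hat u_t(s_{t+1},a)+Z_t[\![\sum_{k\le t}Z_k^p\le n]\!]$;
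- $u_t$ starts at $0$ and is driven by $\gamma_{t+1}\max_au_t(s_{t+1},a)+1$.

Proposition 11 gives $\max_a\hat u_t(s_t,a)\to0$. It applies to $u_t$ with both exponents $p$ and $2p$. Let $\mu_t$, $M_T$, $M'_T$ and $E_t$ refer to $u_t$ and the exponent $p$. The bound for $2p$ gives $\sum_{t\le T}\mathbb E\mu_t^2=O(T)$, so $\sum_t\mathbb E\mu_t^2/(t+1)^2<\infty$.

The variables $\mu_t\big([\![E_t]\!]-\mathbb P(E_t|\mathcal F_t)\big)$ are martingale differences along each residue class of $t$ modulo $L+1$. By the martingale strong law, their sum up to $T$ is almost surely $o(T)$. Thus (17) gives $M'_T\ge\rho M_T-o(T)$. Inequality (19) holds on every path, so by (6)
$$\limsup_T\frac{M_T}T\le\frac{4\Lambda c_{L+1}}\rho(p+1)^p\le e^{p/2}(p+1)^p\le(2p)^p.$$
By Jensen's inequality, the time average of $\max_au_t(s_t,a)$ has limit superior at most $2p$. The theorem follows, because on each localizing event
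$$\max_a|q_t(s_t,a)-Q^*(h_t,a)|\le\eta+\eta\max_au_t(s_t,a)+o(1).\qquad■$$

## 7 Analytical Evaluation

We now evaluate Q-learning on corridor processes, with $q_0=0$ and rates at most $1/2$. The entries for *quit* stay zero. The error $x_t(y):=1-q_t(y,\mathrm{go})$ at a state $y$ lies in $(0,1]$. A move from $y$ to $y'$ replaces $x_t(y)$ by $(1-\alpha_t)x_t(y)+\alpha_tx_t(y')$. A rewarded move replaces it by $(1-\alpha_t)x_t(y)$.

**Failure of Convergence (Proof of Theorem 8).** The quantity $\min_yx_t(y)$ decreases only at rewarded moves, and then by at most the factor $1-\alpha_t$. It thus stays bounded away from zero if the rates used at rewarded moves are summable. We arrange this in three ways.

*Without Assumption 4.* Take one state, allow only *go*, and use harmonic rates. Let the $k$-th word have length $k$. The $k$-th rewarded move has rate $1/(1+k(k+1)/2)$, which is summable.

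*Without Assumption 5.* Take one state, the word $(0,0)$ and harmonic rates. At each step of episode $k$, play *go* independently with probability $k^{-1/2}$. Both actions are played infinitely often, so (3) holds. By the strong law, for large $k$ the action *go* has been played at least $\sqrt k$ times before episode $k$. That episode is rewarded with probability $1/k$. So the reward is seen infinitely often, but $\sum_kk^{-1/2}[\![\text{episode $k$ is rewarded}]\!]$ has finite mean. The rates at rewarded moves are therefore almost surely summable.

*Without Assumption 6.* Take two states and uniformly random actions, and put $n_k:=2^{k^2}$. Phase $k\ge1$ uses the word $(0,1)$ if $k$ is odd and $(1,0)$ if $k$ is even. It ends with its $n_k$-th episode that begins with *go*. During phase $k$, the rate for *go* is $1/n_k$ at the first letter and $1/n_{k+1}$ at the second. The rates for *quit* are harmonic. Every pair has nonincreasing rates, and (3) holds. The rates at rewarded moves sum to at most $\sum_kn_k/n_{k+1}<\infty$. ■

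**Slow Convergence (Proof of Theorem 9).** Put $J:=L-4$ and $\ell_j:=\operatorname{tow}(j-1)$, so that $\ell_1=1$ and $\ell_{j+1}=2^{\ell_j}$. Let $N:=\ell_{J+1}=\operatorname{tow}(L-4)$ and $\sigma:=1/N$.

Independently in each episode, the environment draws $m\in\{0,\dots,N-1\}$ with probability proportional to $2^m$. With $m^-:=\max\{m-1,0\}$, it selects the word
$$(m,\;m^-,\;m^-,\;m^-,\;m+\ell_1,\;\dots,\;m+\ell_J),$$
which has length $L$. The first word may be fixed arbitrarily. The states are the letters that occur, and the hidden state consists of $m$ and the position. The idea is that each long jump leaves a state that is visited far more often at the start of another word. The estimate at that state therefore barely registers the jump.

Let $F(y,y')$ be the expected number of moves from $y$ to $y'$ within an episode. Let $\nu(y)$ be the expected number of times *go* is played at $y$. Put $f(y):=(N-y)^+$. We claim that
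$$\sum_{y'}F(y,y')f(y')>(1-\sigma)\,\nu(y)f(y)\qquad(0\le y<N).\tag{20}$$

To check this, omit the common normalizing factor. The move at position $k$ of word $m$ then has weight $2^{m-k}$. Give the end of an episode the value $f=0$. Then $\sum_{y'}F(y,y')f(y')-\nu(y)f(y)$ is the weighted sum of the changes in $f$ over all moves from $y$. For $1\le y<N$, the moves that can change $f$ are the following.

- Position 1 of word $m=y$ has weight $2^{y-1}$ and raises $f$ by 1.
- Position 4 of word $m=y+1$, if this word exists, has weight $2^{y-3}$ and lowers $f$ by at most 2.
- Position $4+j$ of word $m=y-\ell_j$, if this word exists, has weight $2^{y-\ell_j-4-j}$ and lowers $f$ by at most $\ell_{j+1}=2^{\ell_j}$. This includes the rewarded move $j=J$, since $f\le N=\ell_{J+1}$.

The total is at least $2^y(1/2-1/4-1/16)>0$. At $y=0$, only position 4 of the words $m=0$ and $m=1$ changes $f$, and the total is $-5/16$. Since $\sigma\nu(0)f(0)=\nu(0)\ge1/2$, this proves (20).

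Now restore the normalization. Let $F_l(y,y')$ count the moves from $y$ to $y'$ in episode $l$. Let $n_k(y)$ count the visits to $(y,\mathrm{go})$ up to the end of episode $k$. By the strong law and summation by parts, almost surely
$$n_k(y)=(\nu(y)+o(1))\,k,\qquad\sum_{l<k}l^{-\sigma}F_l(y,y')=\frac{F(y,y')+o(1)}{1-\sigma}\,k^{1-\sigma}.$$
Because (20) is strict, there is a random finite $k_0$ such that
$$\sum_{l<k}l^{-\sigma}\sum_{y'}F_l(y,y')f(y')\ge k^{-\sigma}f(y)\,(n_k(y)+1)\qquad(k>k_0,\ y<N).\tag{21}$$

The errors are positive. So we can choose a random $\theta>0$ such that, for every $k\le k_0$,
$$x_t(y)\ge\theta f(y)k^{-\sigma}\quad\text{for all $y$, throughout episode $k$}.\tag{22}$$
We extend (22) to all $k$ by induction. It is trivial for $y\ge N$. With harmonic rates, after $n$ visits to $(y,\mathrm{go})$, the number $(n+1)x_t(y)$ equals 1 plus the sum of the errors $x(y')$ read at those visits, where a rewarded move reads 0. Keep only the visits in episodes $l<k$, and apply (22) to them. Since $n\le n_k(y)$, (21) gives (22) for episode $k$.

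The pair $(0,\mathrm{go})$ thus has error at least $\theta Nk^{-\sigma}$ in episode $k$. Its visit count grows linearly in $k$, so its error after $n$ visits is $\Omega(n^{-1/N})$. ■

## 8 Conclusion

Q-learning converges in value-uniform history-based processes without discounting, stationarity or ergodicity. Its proof replaces the contraction of each update by a decrease that accumulates along the trajectory. The conditions on termination, exploration and learning rates cannot be dropped. With harmonic rates the convergence is polynomial, with an exponent that is independent of the number of states. The reciprocal of that exponent is a tower in the episode length, so in the worst case the guarantee is qualitative.

Three questions remain open. Our slow example has a tower number of states, and the best exponent for small state spaces is unknown. We have not shown that the constant in Theorem 10 is optimal. Finally, the proof relies on termination and does not cover average-reward Q-learning.
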